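# Tuning and Run Length of the Metropolis Sampler for Median Regression Estimating Functions With Many Parameters

Claude

*Autonomous unpublished manuscript*

Inferences from a discontinuous estimating function are often made by running a random walk Metropolis chain on a density built from its squared norm. We ask whether the usual tuning rules survive the discontinuities. We consider uncensored median regression, with or without instruments, with sub-Gaussian covariates, a Lipschitz error density, and $n^{\delta}\le p\le n^{1-\delta}$ parameters. The chain is stationary, and its proposal covariance is proportional to the sandwich covariance. We find its limiting acceptance rate for every step size. When that rate stays away from 0 and 1, a randomly chosen contrast follows an Ornstein–Uhlenbeck process with an explicit speed. So does every fixed contrast in ordinary median regression with centered normal covariates and independent errors. The model enters through one index, of order $p/n^{1/2}$. As the index grows, the acceptance rate that maximizes the speed falls from .234 to .070, and the time scale changes from $p$ to $p^3/n$ iterations. The Wald interval for the contrast is asymptotically valid for runs much longer than this scale, and its coverage tends to 0 for much shorter runs. The results cover dimensions at which the normal approximation to the target fails in total variation.

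KEY WORDS: Diffusion limit; Instrumental variable; Leave-one-out method; Median regression; Optimal scaling; Quasi-posterior.

## 1. INTRODUCTION

Suppose that a $p\times1$ parameter $\theta_0$ is to be estimated from data $X$ of size $n$, using an estimating function $S_X(\theta)$ standardized so that $S_X(\theta_0)$ is approximately $\mathrm N(0,I_p)$. When $S_X$ is discontinuous, its root may be hard to compute and the variance of the root hard to estimate. Chernozhukov and Hong (2003) and Tian, Liu, and Wei (2007) avoided both tasks by sampling from a density proportional to
$$\exp\{-\tfrac12|S_X(\theta)|^2\}. \tag{1}$$
Tian et al. used the random walk Metropolis algorithm. They took the proposal covariance proportional to an approximate covariance of the estimator and adjusted the constant to accept 25–50% of the proposals.

Such rules come from the theory of smooth targets. There the best acceptance rate is .234, and the chain evolves on a time scale of $p$ iterations (Roberts, Gelman, and Gilks 1997). For median regression, however, (1) is a step function that jumps across $n$ hyperplanes. For fixed $p$ the jumps are asymptotically invisible. As $p$ grows, each jump becomes larger, and it is not clear what the chain then does.

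In this article we answer this question for $n^\delta\le p\le n^{1-\delta}$, under the conditions of Section 2. The jumps add a term to the variance of the log acceptance ratio that is linear, rather than quadratic, in the step length. This term dominates when $p\gg n^{1/2}$. Nevertheless, the stationary chain is not trapped. Its limit is the usual diffusion, run on a slower clock that we determine exactly.

The closest earlier work is of two kinds. Belloni and Chernozhukov (2009) proved that $O_p(p^2)$ iterations suffice, from a warm start, for discontinuous targets that are asymptotically normal in total variation. Tang and Yang (2022) obtained faster rates for the Langevin algorithm on nonsmooth, nearly normal targets. Our results extend to dimensions where total variation normality fails, although they concern contrasts of a stationary chain and are not mixing time bounds.

Vogrinc and Kendall (2021) constructed product targets from fractional Brownian paths as counterexamples to the .234 rule. For Hurst index 1/2 they found the rate .07 by maximizing the expected squared jump, without establishing a diffusion limit. We show that this rate arises in a standard statistical procedure, find the whole transition from .234, and prove the diffusion limit for a target that is not a product. Other related results are discussed in Section 5.

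## 2. THE METROPOLIS SAMPLER WITH MANY PARAMETERS

Let $X=\{(T_i,V_i,Z_i),\ i=1,\ldots,n\}$ be independent copies of $(T,V,Z)$. Here $T=\theta_0'V+\varepsilon$, and $V$ and $Z$ are $p$-vectors of covariates and instruments. Put
$$\tilde S_X(\theta)=n^{-1/2}\sum_{i=1}^nZ_i\{I(T_i\ge\theta'V_i)-\tfrac12\},\qquad S_X(\theta)=\Big(\frac1{4n}\sum_{i=1}^nZ_iZ_i'\Big)^{-1/2}\tilde S_X(\theta).$$
The case $Z=V$ is the estimating function in the simulation study of Tian et al. (2007). The general case is the instrumental median model of Chernozhukov and Hansen (2005), for which $\tilde S_X$ need not be monotone.

Let $f(\cdot\mid V,Z)$ be the conditional density of $\varepsilon$, and write $f_0=f(0\mid V,Z)$. Define
$$\Sigma=E(ZZ'),\quad A=2E(f_0ZV'),\quad \Lambda=n^{-1}A^{-1}\Sigma(A')^{-1},\quad \theta^L=\theta_0+2n^{-1/2}A^{-1}\tilde S_X(\theta_0).$$
Thus $\theta^L$ is the root of the linearized equation, and $\Lambda$ is its sandwich covariance. We assume the following, with $K$ and $\delta>0$ free of $n$.

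(C1) $\Pr(\varepsilon\ge0\mid Z)=1/2$, and $f(\cdot\mid V,Z)$ is bounded by $K$ and $K$-Lipschitz.

(C2) For all unit vectors $u$, $E\exp\{(u'V)^2/K\}\le2$ and $E\exp\{(u'Z)^2/K\}\le2$. The singular values of $\Sigma$ and $A$ are at least $1/K$.

(C3) $n^\delta\le p\le n^{1-\delta}$.

(C4) The target is (1) restricted to a set $\Omega$, which may depend on the data. With probability tending to 1, $\Omega$ contains the ellipsoid $(\theta-\theta_0)'\Lambda^{-1}(\theta-\theta_0)\le9p$ and lies inside the one with $9p$ replaced by $p\log^2n$.

Let $\theta_{(0)},\theta_{(1)},\ldots$ be the stationary Metropolis chain with proposal $\mathrm N(\theta_{(k)},\ell^2\Lambda/p)$, where $\ell=\ell_n$ is nonrandom. The effect of the discontinuities is measured by
$$\lambda=\Big(\frac{32}{\pi p}\Big)^{1/2}E\big\{f_0\,(Z'\Sigma^{-1}Z)\,(V'\Lambda V)^{1/2}\big\}, \tag{2}$$
which is always of exact order $p/n^{1/2}$. In the Appendix we show that the acceptance rate is $a+o_p(1)$, where
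$$a=2\Phi(-\gamma/2),\qquad \gamma^2=\ell^2+\lambda\ell, \tag{3}$$
and $\Phi$ is the standard normal distribution function.

Formula (3) has two immediate consequences. First, the classical choice $\ell=2.38$ has acceptance rate tending to 0 when $p/n^{1/2}\to\infty$. Second, if $p/n^{1/2}$ is bounded below, the target does not approach $\mathrm N(\theta^L,\Lambda)$ in total variation. Indeed, the acceptance rate is a Lipschitz function of the target in that metric, and for the normal target it is $2\Phi(-\ell/2)+o(1)$.

The acceptance rate alone does not determine how fast a chain moves, because on a rough target successive steps may cancel. Our main result is that here, to first order, they do not. Consider a contrast $\mathbf c'\theta$ in either of two cases:

(i) $\mathbf c$ is drawn from $\mathrm N(0,\Lambda^{-1})$, independently of the data and the chain.

(ii) $Z=V$ is normal with mean 0, $\varepsilon$ is independent of $V$, and $\mathbf c$ is any nonrandom nonzero vector.

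Define the time scale
$$M_0=\frac{p}{a\ell^2}, \tag{4}$$
and let $\mathcal U_n$ be the piecewise linear process with
$$\mathcal U_n(k/M_0)=\mathbf c'(\theta_{(k)}-\theta^L)/(\mathbf c'\Lambda\mathbf c)^{1/2}.$$
If $a$ stays away from 0 and 1, then, given the data, $\mathcal U_n$ converges to the stationary solution of
$$d\mathcal U=-\tfrac12\,\mathcal U\,ds+dB, \tag{5}$$
where $B$ is Brownian motion. Moreover, $M_0$ is of exact order $p+p^3/n$.

The usual .95 Wald interval for $\mathbf c'\theta_0$ is the mean of $\mathbf c'\theta_{(1)},\ldots,\mathbf c'\theta_{(M)}$, plus or minus $\Phi^{-1}(.975)$ times their standard deviation. Its coverage tends to .95 if $M/M_0\to\infty$ and to 0 if $M/M_0\to0$. Thus the procedure remains valid for these contrasts with nearly as many parameters as observations. Beyond $p\asymp n^{1/2}$, at a given $p$, a smaller sample requires a longer chain.

## 3. EXAMPLES

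For the first example, let $Z=V$ and let $\varepsilon$ be independent of $V$. The error density cancels from (2), leaving
$$\lambda=\{8/(\pi np)\}^{1/2}E(V'\Sigma^{-1}V)^{3/2}.$$
For normal covariates, $\lambda\sim(8/\pi)^{1/2}p/n^{1/2}$. The two terms of $\gamma^2$ are then equal at $\ell=2.38$ when $p$ is about $1.5n^{1/2}$.

For the second example, let $Z$ and $U$ be independent $\mathrm N(0,I_p)$ vectors, and let $V=\kappa Z+(1-\kappa^2)^{1/2}U$ for a fixed $0<\kappa<1$. Let $\varepsilon$ be the first component of $U$ plus independent standard normal noise, so that $V$ is endogenous. Then $A=2\kappa E(f_0)I_p$ and
$$\lambda\sim(8/\pi)^{1/2}p/(\kappa n^{1/2}).$$
Weaker instruments make the target rougher, even though the proposal has been scaled to the larger covariance $\Lambda$. When $p\gg n^{1/2}$, they multiply $M_0$ by $\kappa^{-2}$ at any given acceptance rate.

## 4. EVALUATING THE TUNING RULES

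We now minimize (4) over $\ell$. With $u=\gamma/2$ and $\phi$ the standard normal density, the first-order condition is
$$\frac{u\phi(u)}{\Phi(-u)}=2+\frac{2\lambda}{(\lambda^2+16u^2)^{1/2}}.$$
The left side increases from 0 to $\infty$. The right side is nonincreasing in $u$ and increases from 2 to 4 with $\lambda$. Hence the minimizer is unique, and the optimal acceptance rate decreases strictly in $\lambda$.

Table 1 evaluates these formulas; it is not a simulation. In the first example with normal covariates, the best time scale is asymptotically $.21p^3/n$ when $p\gg n^{1/2}$.

*Table 1. Optimal tuning, and relative speeds at acceptance rates of 25% and 50%*

| $\lambda$ | Best $\ell$ | Best $a$ | Best $M_0/p$ | 25% | 50% |
|---|---|---|---|---|---|
| 0 | 2.38 | .234 | .75 | 1.00 | .69 |
| 1 | 2.20 | .185 | 1.12 | .96 | .49 |
| 2 | 2.02 | .155 | 1.59 | .90 | .37 |
| 5 | 1.56 | .110 | 3.7 | .75 | .22 |
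| 10 | 1.07 | .086 | 10.2 | .65 | .16 |
| $\to\infty$ | $13.1/\lambda$ | .070 | $.083\lambda^2$ | .58 | .14 |

## 5. REMARKS

Neal, Roberts, and Yuen (2012) obtained the rate $e^{-2}$ for product densities that jump to 0 at the boundary of their support. There a single crossing causes rejection, whereas here many small jumps accumulate. The diffusion limits for nonproduct targets of Mattingly, Pillai, and Stuart (2012) and Yang, Roberts, and Rosenthal (2020) require a differentiable log density.

Our proof uses several known devices: leave-one-out analysis (see El Karoui, Bean, Bickel, Lim, and Yu 2013 for regression), the resolvent method of Kipnis and Varadhan (1986), the forward–backward decomposition of Lyons and Zheng (1988), and random projections (Diaconis and Freedman 1984). The main new step is Proposition A.2, which shows that the irregular part of the drift does not accumulate.

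We have not treated burn-in, an estimated proposal shape, censoring, or $p$ proportional to $n$. Optimality in Section 4 refers to the speed of the limit (5), among step sizes whose acceptance rate stays away from 0 and 1.

## APPENDIX: THEORETICAL JUSTIFICATION

**Theorem A.1.** *Assume (C1)–(C4), and consider the stationary chain of Section 2.*

*(a) For every sequence $\ell>0$, the acceptance probability given $X$ is $a+o_p(1)$.*

*Suppose further that $\gamma$ is bounded away from 0 and $\infty$, and that $\mathbf c$ is as in (i) or (ii).*

*(b) The conditional law of $\mathcal U_n$ given $(X,\mathbf c)$ converges weakly, in probability, to the stationary law of (5) on $C[0,\infty)$.*

*(c) The coverage of the Wald interval tends to .95 if $M/M_0\to\infty$, and to 0 if $M/M_0\to0$. In case (i), this probability includes the draw of $\mathbf c$.*

### A.1 Notation and Preliminary Bounds

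Until stated otherwise, $\gamma$ is bounded away from 0 and $\infty$. Passing to subsequences, we assume that it converges. Put
$$t=n^{1/2}\Sigma^{-1/2}A(\theta-\theta_0),\quad z_i=n^{-1/2}\Sigma^{-1/2}Z_i,\quad w_i=n^{-1/2}\Sigma^{1/2}(A')^{-1}V_i,$$
$$\psi_i(t)=\operatorname{sign}(w_i't-\varepsilon_i),\quad S(t)=\sum z_i\psi_i(t),\quad \hat\Sigma=\sum z_iz_i',$$
$$y=\hat\Sigma^{-1}S,\qquad H=\tfrac12y'S,\qquad x=t+S(0).$$
The target density $g$ is proportional to $e^{-H}$ on $\Omega$, and $x$ represents $\theta-\theta^L$. The proposal is $t^*=t+\xi$, with $\xi\sim\mathrm N(0,\sigma^2I)$ and $\sigma=\ell/p^{1/2}$. Write $\nabla h=h(t^*)-h(t)$, $W=\nabla H$, and $G(s)=\min(1,e^{-s})$.

The vectors $n^{1/2}z$ and $n^{1/2}w$ are uniformly sub-Gaussian, and
$$nE(zz')=I,\qquad 2nE(f_0zw')=I,\qquad \lambda\ell=4(2/\pi)^{1/2}n\sigma E(f_0|w||z|^2). \tag{A.1}$$
Let $\rho=(p/n)^{1/2}$ and $\tau=\sigma\rho=\ell/n^{1/2}$. Throughout, $C$ and $c$ denote positive constants.

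Taking the trace in (A.1) gives $E(f_0|w||z|)\ge\rho^2/2$. The Cauchy–Schwarz inequality and the sub-Gaussian moment bounds then give $E(f_0|w||z|^2)\asymp\rho^3$. Hence $\lambda\asymp p/n^{1/2}$, and
$$\ell\le C,\qquad n\rho^2\tau=p\tau\le C,\qquad c/n\le\sigma\le Cp^{-1/2}.$$
Also $\ell\asymp(1+\lambda)^{-1}$, so $M_0\asymp p+p^3/n$.

Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. Write $Y\prec Y_1$, or $Y=O_\prec(Y_1)$, if $\Pr(|Y|>n^\eta Y_1)$ is negligible for every $\eta>0$. For nonrandom quantities this means $|Y|\le n^{o(1)}Y_1$.

We use two standard bounds. The first is $\Pr(\|\hat\Sigma-I\|>C\rho)\le2e^{-cp}$ (Vershynin 2012, thm. 5.39). The second is the Hanson–Wright inequality (Rudelson and Vershynin 2013). For a vector $\zeta$ of independent standard normals or random signs and a fixed matrix $Q$, it states that
$$\Pr(|\zeta'Q\zeta-\operatorname{tr}Q|>s)\le2\exp\{-c\min(s^2/\|Q\|_F^2,\ s/\|Q\|)\}.$$

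**Lemma A.1.** *For some $c_0>0$, outside an event of negligible probability, $\|\hat\Sigma-I\|\le C\rho$,*
$$\big||S(0)|^2-p\big|\le n^{-c_0}p,\qquad\text{and}\qquad \sup_{|t|\le p^{1/2}\log n}|S(t)-x|\le n^{-c_0}p^{1/2}.$$

*Proof.* Given the $z_i$, the $\psi_i(0)$ are independent random signs. The first two claims therefore follow from the quoted bounds.

Cover the ball by $n^{Cp}$ balls $\mathcal B_j$ of radius $n^{-2}$ with centers $t_j$, and take a $1/2$-net of at most $5^p$ unit vectors $u$. For a fixed pair $(j,u)$ let
$$Y_i=\sup_{t\in\mathcal B_j}u'z_i\{\psi_i(t)-\psi_i(0)\}.$$
By (C1) and (A.1), $nEY_i=u't_j+O(\rho p^{1/2}\log^2n)$. Moreover,
$$|Y_i|\le2|u'z_i|\,I(|\varepsilon_i|\le|w_i't_j|+n^{-2}|w_i|).$$
For $k=(p/\rho)^{1/2}\le n^{1/2}$, it follows that
$$\log E\exp\Big\{k\sum(Y_i-EY_i)\Big\}\le nk^2E(Y_1^2e^{k|Y_1|})\le Cp\log n.$$
Thus $\sum(Y_i-EY_i)>\rho^{1/4}p^{1/2}$ has probability at most $\exp(-\rho^{-1/4}p+Cp\log n)$. A union bound completes the proof, because $\rho\le n^{-\delta/2}$. ∎

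On this event, and under the inclusions in (C4), $g$ is at most $\exp(Cn^{-c_0}p\log^2n)$ times the $\mathrm N(-S(0),I)$ density. Apply normal tail bounds at deviations $n^{-c}p$ with $c$ small. For independent draws $t,\tilde t$ from $g$, and nonrandom $Q$ with $\|Q\|\le C$, we obtain, outside a negligible event,
$$|t|\le2p^{1/2},\qquad |x'Qx-\operatorname{tr}Q|+|x'\tilde x|\le n^{-c}p,\qquad |y(t)-x|+|y(t^*)-x|\le n^{-c}p^{1/2}. \tag{A.2}$$
The stationary chains on $\Omega$ and on $\{|t|\le3p^{1/2}\}$ can thus be coupled to agree for any polynomial number of steps, with probability tending to 1. We take $\Omega$ to be this ball until the proof of (c).

Expectations are restricted to the event of Lemma A.1, for the full or the reduced sample as appropriate. On it, the integrands below have polynomially bounded moments. We therefore omit the contributions of negligible events, including that of a proposal leaving $\Omega$.

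*Deleting one observation.* Drop the subscript from observation 1, and mark by $\circ$ quantities computed without it. Our results hold, with the same proofs, for the reduced sample. Put $b(t)=z'y^\circ(t)$ and $q=z'(\hat\Sigma^\circ)^{-1}z$. The least squares updating formulas give
$$H=H^\circ+\frac12-\frac{(\psi-b)^2}{2(1+q)},\qquad y=y^\circ+\frac{\psi-b}{1+q}(\hat\Sigma^\circ)^{-1}z. \tag{A.3}$$
Under $E$, $t$ is drawn from $g$. Under $E^\circ$, it is drawn from $g^\circ$, so that observation 1 is independent of $t$ and the other data. Then $E(Y)=E^\circ(RY)$, where $R=g/g^\circ$.

Under $E^\circ$, $b$ is conditionally sub-Gaussian with scale $C\rho$. With $m=\exp(|b|+b^2/2)$, (A.3) and Jensen's inequality give
$$|R^{\pm1}-1|\le m\int mg^\circ-1=:\rho B_1. \tag{A.4}$$
The variable $B_1$ does not involve $\varepsilon$ and has bounded moments of every fixed order. Hence $E$ and $E^\circ$ have the same negligible events. We also have
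$$|z|,\ |w|,\ b(t),\ b(t^*),\ w't\prec\rho,\qquad q\prec\rho^2,\qquad w'\xi,\ z'\xi\prec\tau.$$
Let $E_\varepsilon$ denote averaging over $\varepsilon$ alone, under $E^\circ$. By (C1),
$$\begin{gathered}E_\varepsilon|\nabla\psi|\le2K|w'\xi|,\qquad E_\varepsilon\nabla\psi=2f(w't)w'\xi+O_\prec(\tau^2),\\ E_\varepsilon(\nabla\psi)^2=4f_0|w'\xi|+O_\prec(\rho\tau),\qquad f(w't)=f_0+O_\prec(\rho).\end{gathered} \tag{A.5}$$
Write $e=w/|w|$; terms with $w=0$ vanish.

**Lemma A.2.** *Let $\zeta$ be a matrix with $p$ rows of iid centered normals, independent of $w$. Let $\Psi$ be a function of $\zeta$ with $|\Psi|\le1$, and let $\Psi_e=E(\Psi\mid e,e'\zeta)$. Then $E(|w|^2|\Psi_e-E\Psi|^2)\le C/n$.*

*Proof.* Let $P_e$ be the projection $\zeta\mapsto ee'\zeta$. On the $k$th Hermite chaos, $k\ge1$, the conditional expectation acts as $P_e^{\otimes k}\le P_e\otimes I^{\otimes(k-1)}$. Now use $E(|w|^2ee')=E(ww')\le CI/n$ and sum over $k$. ∎

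**Lemma A.3.** *Given the data, for every unit vector $u$ and $j\ge2$, the chain satisfies $E|u'(t_{(k)}-t_{(0)})|^j\le C_j(k\sigma^2)^{j/2}$.*

*Proof.* Let $d(t)$ be the conditional mean of one step in direction $u$, so that $|d|\le\sigma$. Subtract the martingale decompositions of the chain and of its time reversal. This writes $2u'(t_{(k)}-t_{(0)})$ as $d(t_{(0)})-d(t_{(k)})$ plus the difference of two martingales. Each has $k$ increments of $L^j$ norm at most $C_j\sigma$. Apply Burkholder's inequality. ∎

### A.2 The Acceptance Rate

Let $\zeta_0,\ldots,\zeta_4$ be independent $\mathrm N(0,\sigma^2I/2)$ vectors, independent of $(X,t)$. Put $\bar t=t-\zeta_0$ and $t_j=\bar t+\zeta_j$, and take $t^*=t_1$. Given $(X,\bar t)$, the points $t,t_1,\ldots,t_4$ are independent.

**Proposition A.1.** *The conditional law of $W$ given $(X,\bar t)$ converges weakly, in probability, to $\mathrm N(\gamma^2/2,\gamma^2)$.*

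*Proof. Step 1: the length of $\Delta=\nabla S$.* Let $\kappa$ be a bounded Lipschitz function of $|\Delta|$, and let $\kappa^\circ$ be the same function of $|\Delta^\circ|$. Since $\Delta=\Delta^\circ+z\nabla\psi$, we have $R\kappa=\kappa^\circ+O_\prec(\rho)$. By exchangeability,
$$E(\kappa|\Delta|^2)=nE^\circ(R\kappa\,z'\Delta^\circ\,\nabla\psi)+nE^\circ\{R\kappa|z|^2(\nabla\psi)^2\}.$$
By (A.1), (A.5), and $z'\Delta^\circ\prec n^{-1/2}|\Delta^\circ|$, the first term is
$$E^\circ(\kappa^\circ\xi'\Delta^\circ)+O_\prec(\rho\ell)E^\circ|\Delta^\circ|=E(\kappa\,\xi'\Delta)+o(1)(1+E|\Delta|).$$
In the same way,
$$E(\kappa\,\xi'\Delta)=nE^\circ(R\kappa\,z'\xi\,\nabla\psi)=\ell^2E\kappa+o(1).$$
The second term is $4nE^\circ(\kappa^\circ f_0|z|^2|w'\xi|)+O_\prec(p\tau\rho)$. By Lemma A.2, we may replace $|w'\xi|$ by its mean over $\xi$, with error
$$O_\prec(n\rho^2\sigma n^{-1/2})=O_\prec(p^{-1/2}). \tag{A.6}$$
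By (A.1), this term is $\lambda\ell E\kappa+o(1)$. Altogether,
$$E\{\kappa(|\Delta|^2-\gamma^2)\}=o(1)(1+E|\Delta|).$$
Taking $\kappa=1$ shows that $E|\Delta|^2$ is bounded. Taking $\kappa=\tanh(|\Delta|-\gamma)$ then shows that $|\Delta|-\gamma\to0$ in probability. Since $H$ is quadratic in $S$,
$$H(t_j)-H(t)=y(t)'\{S(t_j)-S(t)\}+\gamma^2/2+o_p(1). \tag{A.7}$$

*Step 2: the linear term.* Fix $s_1,\ldots,s_4$ with sum 0. Evaluate $y$ and $b$ at $t$, and set
$$\bar\zeta=\sum s_j\zeta_j,\quad \eta=\sum s_j\psi(t_j),\quad \Delta_s=\sum s_jS(t_j),\quad \Psi=\exp\{\mathrm i\,y'\bar\zeta+\mathrm i\omega\,y'(\Delta_s-\bar\zeta)\}.$$
For $0\le\omega\le1$, the function $\chi(\omega)=E\Psi$ has derivative
$$\dot\chi(\omega)=\mathrm i\,nE^\circ(R\,z'y\,\eta\Psi)-\mathrm i\,E(y'\bar\zeta\,\Psi). \tag{A.8}$$
By (A.3) and (A.4), $Rz'y=b+\Xi$. Here $\Xi$ does not involve the $\zeta_j$, and $|\Xi|\le\rho^2B_2$, where $B_2$ is free of $\varepsilon$ and has bounded moments. Also,
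$$\Psi=\Psi^\circ(1+\mathrm i\omega b\eta)+O_\prec\{\rho^2+n^{-1/2}(1+|\Delta_s^\circ|)\}.$$
By (A.5) and Step 1, the remainder contributes $O_\prec(p\tau\rho+\rho\ell)=o(1)$ to (A.8). The product $\Xi b\eta^2$ contributes $O_\prec(p\tau\rho)$. Three terms remain.

First, $\eta$ depends on the $\zeta_j$ only through the $e'\zeta_j$, and its mean over them is 0. Lemma A.2 therefore bounds $nE^\circ(\Xi\eta\Psi^\circ)$ by (A.6).

Second, $E_\varepsilon\eta=2f(w't)w'\bar\zeta+O_\prec(\tau^2)$. For fixed $t\in\Omega$, the matrix $2nE\{f(w't)zw'\}$ is within $C\rho$ of $I$ in operator norm. Hence
$$nE^\circ(b\eta\Psi^\circ)=E^\circ\{(y^\circ)'\bar\zeta\,\Psi^\circ\}+O_\prec(\rho\ell).$$
This cancels the last term of (A.8) up to $o(1)$.

Third, $\eta^2=-\frac12\sum_{j\ne k}s_js_k\{\psi(t_j)-\psi(t_k)\}^2$. By (A.5) and Lemma A.2,
$$nE^\circ(b^2\eta^2\Psi^\circ)=\tfrac12|s|^2E^\circ\{(y^\circ)'Qy^\circ\,\Psi^\circ\}+o(1),\qquad Q=4(2/\pi)^{1/2}n\sigma E(f_0|w|zz').$$
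Here $\operatorname{tr}Q=\lambda\ell$ and $\|Q\|\le C\tau\le C/p$. So (A.2) gives $(y^\circ)'Qy^\circ=\lambda\ell+o(1)$.

It follows that $\dot\chi(\omega)=-\frac12\omega|s|^2\lambda\ell\,\chi(\omega)+o(1)$, uniformly in $\omega$. Since $\chi(0)=\exp(-\ell^2|s|^2/4)+o(1)$, we obtain $\chi(1)=\exp(-\gamma^2|s|^2/4)+o(1)$. By (A.7), the differences $H(t_1)-H(t_2)$ and $H(t_3)-H(t_4)$ converge jointly to independent $\mathrm N(0,\gamma^2)$ variables.

Apply the same expansion to the derivative of $E\exp(\mathrm i\omega y'\Delta)$, with $\eta=\nabla\psi$. The first of the three terms is now at most $nE^\circ|\Xi\nabla\psi|\le Cp\tau$, and the other two are bounded as before. This derivative is thus bounded on $[0,1]$, uniformly in $n$. Hence $y'\Delta$ is tight, and so is $W$.

*Step 3: conditioning.* Let $\hat\chi$ be the conditional characteristic function of $H(t_1)$ given $(X,\bar t)$. Step 2 gives the limits of $E|\hat\chi|^2$ and $E|\hat\chi|^4$. They imply that $|\hat\chi(\omega)|^2\to e^{-\gamma^2\omega^2/2}$ in probability.

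Let $\bar H$ be a conditional median of $H(t_1)$. Pass to almost surely convergent subsequences. The symmetrization inequality shows that the conditional laws of $H(t_1)-\bar H$ are tight. Cramér's theorem, that independent summands of a normal variable are normal, identifies their limit as $\mathrm N(0,\gamma^2/2)$.

The conditional law of $t$ is that of $t_1$, reweighted by $e^{-H}$. Since $W$ is tight, so is $H(t)-\bar H$. We may therefore perform the reweighting on a bounded interval and then let the interval grow. The conditional limit of $H(t)-\bar H$ is thus $\mathrm N(-\gamma^2/2,\gamma^2/2)$. Conditional independence of $t$ and $t_1$ completes the proof. ∎

*Proof of Theorem A.1(a).* The mean of $G$ under $\mathrm N(\gamma^2/2,\gamma^2)$ is $a$. This proves (a) when $\gamma$ stays away from 0 and $\infty$.

For any target $g$, the acceptance probability equals $\int_0^\infty\!\int I_s\,(I_s*\phi_\sigma^{\otimes p})\,dt\,ds$. Here $I_s$ is the indicator of $\{g>s\}$ and $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density. By Plancherel's identity, this is decreasing in $\sigma$. Comparison with fixed values of $\gamma$ settles the cases $\gamma\to0$ and $\gamma\to\infty$. ∎

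### A.3 The Drift

Let $P$ be the transition operator, $\mathcal L=\sigma^{-2}(P-I)$, and $\alpha=G(W)$ the acceptance probability. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(g)$, put
$$\mathcal E(h_1,h_2)=-\langle\mathcal Lh_1,h_2\rangle=(2\sigma^2)^{-1}E\{\alpha\,(\nabla h_1)'\nabla h_2\mid X\},\qquad \mathcal E(h)=\mathcal E(h,h).$$
For $1\le\beta\le\sigma^{-2}$, define the vector function $v_\beta=x-\beta(\beta-\mathcal L)^{-1}x$. For every bounded $h$ it satisfies
$$\beta\langle v_\beta,h\rangle=\mathcal E(t-v_\beta,h). \tag{A.9}$$
Equivalently, $v_\beta(t)=t-E(t_{(\nu)}\mid X,t_{(0)}=t)$, where $\nu$ is an independent geometric variable with mean $(\beta\sigma^2)^{-1}$. Hence $|v_\beta|\le6p^{1/2}$.

For any unit vector $u$, possibly depending on the data, Lemma A.3 and the spectral theorem give, respectively,
$$u'v_\beta(t)\prec\beta^{-1/2},\qquad \beta\|u'v_\beta\|^2+\mathcal E(u't-u'v_\beta)\le\mathcal E(u't)\le\tfrac12. \tag{A.10}$$
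Finally, let
$$\Theta(\beta)=p^{-1}E\,\mathcal E(t,v_\beta)=p^{-1}E\{\beta\|v_\beta\|^2+\mathcal E(v_\beta)\}.$$

**Proposition A.2.** *We have $\Theta(\beta)\prec\beta^{-1/2}$, and $\Theta(1)=(a/2)\,p^{-1}E\langle x,v_1\rangle+o(1)$.*

*Proof. Step 1: the drift as a sum over hyperplanes.* Let $r=(w't-\varepsilon)/|w|$ be the signed distance from $t$ to the first hyperplane. Define a measure on proposals that land on this hyperplane by
$$\mathbb W(Y)=E^\circ\big[\phi_\sigma(r)\,E(Y\mid X,t,e'\xi=-r)\big]=E^\circ\big\{|w|f(w't^*)\,Y|_{\varepsilon=w't^*}\big\}. \tag{A.11}$$
The equality is a change of variables from $\varepsilon$ to $e'\xi$. It shows that $\mathbb W(1)\le C\rho$. It also shows that a negligible event remains negligible under $\mathbb W$ if it does not involve $\varepsilon$, or if it does not involve $\xi$.

As a function of $\xi$, $\alpha$ is piecewise constant and jumps across the $n$ hyperplanes, which are almost surely distinct. Let $J$ be its jump across the first, in direction $e$. Gaussian integration by parts in $\mathcal Lt=\sigma^{-2}E(\xi\alpha\mid X,t)$, followed by exchangeability, gives
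$$\Theta(\beta)=-\rho^{-2}\,\mathbb W(R\,e'v_\beta\,J). \tag{A.12}$$
By (A.3), $J=G(W^\circ+d_+)-G(W^\circ+d_-)$, where
$$d_\pm=\frac{\pm b(t^*)-b(t^*)^2/2-\psi(t)b(t)+b(t)^2/2}{1+q}\prec\rho.$$
Since $|\dot G|\le G$, it follows that $J\prec\rho\alpha^\circ$. Inserting this and (A.10) in (A.12) proves that $\Theta(\beta)\prec\beta^{-1/2}$.

*Step 2: stability of $v_1$.* Put $k_\beta=e'v_\beta^\circ$ and $D=e'v_1-k_1$. Subtracting (A.9) for the two samples gives
$$\|D\|^2+\mathcal E(D)=(\mathcal E-\mathcal E^\circ)(e't-k_1,D)-\{\langle k_1,D\rangle-\langle k_1,D\rangle^\circ\}.$$
The form $\mathcal E$ weights a pair $(t,t^*)$ by $\min\{g(t),g(t^*)\}$. The ratio of its weight to that of $\mathcal E^\circ$ thus lies between $R(t)$ and $R(t^*)$. By (A.4), it is $1+O_\prec(\rho)$ off a set of negligible weight. The Cauchy–Schwarz inequality and (A.10) yield
$$\mathcal N_D:=\{\langle D,D\rangle^\circ+\mathcal E^\circ(D)\}^{1/2}\prec\rho. \tag{A.13}$$
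The same argument applies with any coordinate vector in place of $e$. Therefore
$$E\|v_1-v_1^\circ\|^2\prec\rho^2p. \tag{A.14}$$

*Step 3: stability near the hyperplane.* The measure $\mathbb W$ lives on a thin slab, so (A.13) does not directly control $D$ under it. We claim that
$$\mathbb W(|D|\alpha^\circ)\prec\rho\,n^{-\delta/8}, \tag{A.15}$$
where $D$ is evaluated at $t$.

Take $\beta=n^{\delta/2}$, which is at most $\sigma^{-2}$ for large $n$. Apply the $e$ component of (A.9), for the reduced sample, to $h=\psi|D|$. We have $\nabla h=|D|\nabla\psi+\psi(t^*)\nabla|D|$. By (A.10), therefore,
$$\frac{E^\circ(\alpha^\circ|D|\,\nabla\psi\,e'\xi\mid X)}{2\sigma^2}=\frac{E^\circ(\alpha^\circ|D|\,\nabla\psi\,\nabla k_\beta\mid X)}{2\sigma^2}+O(\beta^{1/2}\mathcal N_D). \tag{A.16}$$
Integrate (A.16) over the data event $|\varepsilon|\le n^\eta\rho$, for arbitrarily small $\eta>0$. This event has probability at most $Cn^\eta\rho$, and outside it $\nabla\psi\ne0$ has negligible probability. By (A.13), the last term contributes $O_\prec(\rho^2\beta^{1/2})$.

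For the first term on the right, use $D\prec1$ from (A.10), then (A.5) and the Cauchy–Schwarz inequality. Up to a factor $n^{o(1)}$, its contribution is at most
$$\sigma^{-2}E^\circ(\alpha^\circ|w'\xi||\nabla k_\beta|)\le C\{E\,\mathcal E^\circ(w'v_\beta^\circ)\}^{1/2}\le C\rho\,\Theta^\circ(\beta)^{1/2}\prec\rho\beta^{-1/4}.$$
Here we used the independence of $w$ and $v_\beta^\circ$, and Step 1 for the reduced sample.

It remains to compare the left side of (A.16) with $\mathbb W(|D|\alpha^\circ)$. In both, $\alpha^\circ$ may be replaced by its conditional mean given $(X,t,e'\xi)$. Next replace this by its mean $\bar\alpha$ given $(X,t)$. By $D\prec1$, Lemma A.2, and (A.5) or (A.11), the error is $O_\prec(n^{-1/2})$ in each case. Direct integration gives
$$(2\sigma^2)^{-1}E(\nabla\psi\,e'\xi\mid X,t)=\phi_\sigma(r).$$
After the replacement, both quantities therefore equal $E^\circ\{|D|\bar\alpha\,\phi_\sigma(r)\}$. Hence
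$$\mathbb W(|D|\alpha^\circ)\prec\rho\,(p^{-1/2}+\beta^{-1/4}+\rho\beta^{1/2}),$$
which implies (A.15).

*Step 4: the leading term.* By (A.4), (A.15), and $J\prec\rho\alpha^\circ$, we may replace $Re'v_1$ by $k_1$ in (A.12) with $\beta=1$, at a cost of $o(1)$.

On $|W^\circ|>\rho^{1/2}$ we have $J=2b(t^*)\dot G(W^\circ)+O_\prec(\rho^2)$. On the complement, $|J-2b(t^*)\dot G(W^\circ)|\le4|b(t^*)|$. Averaging over observation 1 in (A.11), we see that the complement contributes at most $C\Pr^\circ(|W^\circ|\le\rho^{1/2})$. This tends to 0 by Proposition A.1. Using (A.11), (A.1), and (A.2),
$$\Theta(1)=-2\rho^{-2}E^\circ\{f_0\,w'v_1^\circ\,z'y^\circ(t^*)\,\dot G(W^\circ)\}+o(1)=-E^\circ\{\vartheta(t)\dot G(W^\circ)\}+o(1),$$
where $\vartheta=(x^\circ)'v_1^\circ/p$ is bounded.

Since $\mathcal E^\circ(v_1^\circ)\le p/2$, we have $E^\circ\{\alpha^\circ(\nabla\vartheta)^2\}\le C\sigma^2$. Since $W^\circ$ is tight, it follows that $\vartheta(t)-\vartheta(t^*)\to0$ in probability. But $t$ and $t^*$ are independent given the reduced data and $\bar t$. So $\vartheta(t)$ differs by $o(1)$ in $L^2$ from its conditional mean given these variables.

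Proposition A.1 now lets us factor the expectation. The mean of $-\dot G$ under $\mathrm N(\gamma^2/2,\gamma^2)$ is $a/2$, so $\Theta(1)=(a/2)E^\circ\vartheta+o(1)$. By (A.4) and (A.14), $E^\circ\vartheta=p^{-1}E\langle x,v_1\rangle+o(1)$. ∎

### A.4 The Diffusion Limit and Coverage

*Proof of Theorem A.1(b).* Let $F$ be the spectral measure of $x/p^{1/2}$ for the operator $-\mathcal L$, summed over coordinates and averaged over the data. Put $\mu_0=a/2$. By (A.2), part (a), and Proposition A.2, respectively,
$$\int dF\to1,\qquad \int(\mu-\mu_0)\,dF\to0,\qquad \int\frac{\mu(\mu-\mu_0)}{1+\mu}\,dF\to0.$$
Multiply the third integral by $1+\mu_0$ and subtract $\mu_0$ times the second. This gives
$$\int\frac{(\mu-\mu_0)^2}{1+\mu}\,dF\to0. \tag{A.17}$$

Let $h=\mathcal Lx+\mu_0x$. For $k\sigma^2\le T_0$ and $0\le\mu\le2\sigma^{-2}$,
$$\sigma^4\sum_{i,j<k}(1-\sigma^2\mu)^{|i-j|}\le\min(T_0^2,4T_0/\mu)\le\frac{T_0^2+4T_0}{1+\mu}.$$
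Thus (A.17) implies $E|\sigma^2\sum_{j<k}h(t_{(j)})|^2=o(p)$, uniformly in such $k$. Now write
$$x_{(k)}=x_{(0)}-\mu_0\sigma^2\sum_{j<k}x_{(j)}+\sigma^2\sum_{j<k}h(t_{(j)})+\mathcal M_k,$$
where $\mathcal M_k$ is a martingale. It satisfies $E(x_{(0)}'\mathcal M_k)^2\le k\sigma^2E|x_{(0)}|^2=O(p)$.

Take the inner product with $x_{(0)}/p$ and apply Gronwall's inequality in $L^1$. Uniformly for $k\le T_0/\sigma^2$,
$$E\big|x_{(0)}'x_{(k)}/p-e^{-k/(2M_0)}\big|\to0. \tag{A.18}$$

Run two chains that are independent given the data. By stationarity, (A.18) determines the limiting normalized inner products within each chain. By (A.2), those between the chains tend to 0.

In case (i), $\mathcal U_n(k/M_0)=u'x_{(k)}$, with $u$ uniform on the sphere and independent of both chains. Write $u$ as a normalized standard normal vector. The finite-dimensional laws of the two processes then converge to those of two independent centered normal processes with covariance $e^{-|s_1-s_2|/2}$. Lemma A.3 with $j=4$ gives tightness. Convergence of two conditionally independent copies to independent limits implies convergence in probability of the conditional law.

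In case (ii), the joint law of $S(0)$ and the two chains is rotation invariant. Their projections on a fixed unit vector $u$ therefore have the same law as in case (i). ∎

*Proof of Theorem A.1(c).* Return to the original $\Omega$, on the event in (C4). In standardized units, the error of a draw is $u'x_{(k)}-u'S(0)$. By Lemma A.1 and the rotation argument, $u'S(0)$ converges in law to $\mathrm N(0,1)$. By (A.2), $E(u'x)^4$ is bounded.

Suppose that $M/M_0\to\infty$. Divide the run into blocks of length $\lfloor sM_0\rfloor$, with $s$ fixed, and let $j=1$ or 2. Stationarity, part (b), and uniform integrability give
$$\limsup E\Big|M^{-1}\sum_{k=1}^M(u'x_{(k)})^j-E\,\mathcal U(0)^j\Big|\le E\Big|s^{-1}\int_0^s\mathcal U^j-E\,\mathcal U(0)^j\Big|.$$
The right side tends to 0 as $s\to\infty$. The standardized center of the interval is thus $-u'S(0)+o_p(1)$, and the sample standard deviation is $1+o_p(1)$. The coverage tends to .95.

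Suppose that $M/M_0\to0$. By tightness, the standardized length of the interval tends to 0, and its center is $\mathcal U_n(0)-u'S(0)+o_p(1)$. Given $(X,\mathbf c)$, the variable $\mathcal U_n(0)$ is asymptotically standard normal. The coverage therefore tends to 0. ∎
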